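# Stable User Regrouping in Hierarchical Split Learning: Meeting Counts and Affine Planes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Group-based hierarchical split learning (GHSL) divides $N$ users into $M$ groups, trains sequentially inside each group, and averages the resulting models. In this paper, we ask how the users must be regrouped between rounds so that the weights on both sides of the cut layer stay bounded. We consider groups of equal size $K\ge2$, one gradient step per user, and a small constant learning rate. The losses are locally smooth and invariant under rescaling of hidden units. Training starts in a basin that is compact up to rescaling and has no inactive weight block. A schedule is called stable if it keeps the model bounded on every such problem, even under small gradient errors that respect the symmetry. We prove that a schedule is stable if and only if, for some $T$, the pairwise meeting counts of the users in any $T$ consecutive rounds are the squared edge lengths of a nondegenerate simplex. For $M\ge2$, every schedule of period below $\max\{M,K\}$ diverges exponentially on some two-parameter problem, even with exact gradients. A stable schedule then has period at least $\sqrt N+1$, with equality exactly when its groups are the lines of a finite affine plane. For fixed additive user delays, the worst-case cost of stability in mean per-round delay is exactly a factor $2-1/M$.**

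***Index Terms*—Hierarchical split learning, user regrouping, stability analysis, rescaling symmetry, affine plane.**

## I. Introduction

Split learning (SL) lets a weak device train a large network by keeping only the first layers and leaving the rest to a server [2]. Because its users take turns, it is slow when they are many. Split federated learning instead runs the users in parallel [3]. Zhang, Wu, Song, and Shen proposed GHSL, which lies between the two [1]. The model passes from user to user inside each group, the groups work concurrently, and their models are averaged after each round. They choose the groups from computing speeds and channel conditions. In a static network, this gives no reason ever to change the groups.

The cut layer, however, has a degree of freedom that the loss does not control. At a ReLU or linear cut, the user can multiply a channel of the smashed data by a positive constant while the server divides by it. The predictions stay the same, but the weights and the curvature change. Gradient flow conserves the balance between the two sides [7]. Finite steps and model averaging disturb it, and the loss does nothing to restore it.

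In this paper, we ask *which sequences of groupings keep the two sides in balance, whatever data the users hold.* The answer depends only on how often each pair of users meets in a group. The order inside the groups is irrelevant.

Our main contributions, for equal groups of size $K\ge2$ and under Assumptions 1–3 below, are the following.

1) We give a necessary and sufficient condition for a schedule, periodic or not, to be stable at small learning rates under small gradient errors. The bound holds for all time and allows rescaling symmetries in any number of layers.
2) For $M\ge2$, we show that every schedule of period below $\max\{M,K\}$ has an exponentially growing loss on some problem on which sequential SL stays bounded.
3) For $M\ge2$, we prove that stable periods are at least $\sqrt N+1$ and that only affine planes attain this value. We find the shortest period for several infinite families of sizes.
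4) We show that the worst-case price of stability in per-round delay is $2-1/M$.

Section II discusses related work, and Section III describes the scenario. Section IV analyzes stability. Sections V and VI treat schedule design and delay, and Section VII concludes.

## II. Related Work

Convergence bounds for GHSL [1], sequential training [4], and split federated learning [5] assume a global smoothness constant. Rescaling multiplies the curvature within a layer by an arbitrary factor, so these bounds do not address our question. Zeng et al. regroup clients in every round, taking one client from each data cluster so that the groups have similar data [6]. Resolvable designs have been used to schedule federated aggregation for privacy [14].

Du et al. proved that gradient flow conserves the imbalance between adjacent homogeneous layers [7]. Its change under one finite step is well known [8], [9]. Ziyin et al. showed that the noise of centralized stochastic gradient descent (SGD) produces a unique attracting point along a symmetry direction [10]. They also derived balance conditions from a modified loss [11].

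The closest work is that of Lim et al. [12]. They derive a short-time modified loss for federated averaging with a fixed assignment of data. It contains a negative dispersion term that competes with the usual positive term of SGD. These two terms correspond to the two terms of our one-round matrix (2), so the mechanism for a single grouping is theirs. Collins et al. analyze federated averaging of a two-layer linear model in a strongly unbalanced regime [13].

In contrast, we treat the sequence of groupings as the unknown and classify all sequences. Our statements concern the actual iterates over unbounded time. To our knowledge, no earlier work gives a stability criterion for regrouping or a lower bound on the amount of regrouping needed.

## III. Considered Scenario

### A. Training Process

There are $N=MK$ users with equal data sizes, where $K\ge2$. User $n$ has loss $L_n(w)$, where $w$ contains the user-side and server-side parameters. The global loss is $L=\frac1N\sum_nL_n$.

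A *schedule* specifies, for each round $t\ge0$, a partition of the users into $M$ ordered groups of size $K$. Each group starts from $w(t)$. Each user $n$ in turn replaces the group's current model $z$ by $z-\eta g_n(t)$, where $g_n(t)$ is its gradient at $z$. Averaging the $M$ final models gives
$$w(t+1)=w(t)-\frac\eta M\sum_{n}g_n(t).\tag{1}$$

### B. Meeting Counts

Let $(C_t)_{ij}=1$ if users $i\ne j$ share a group in round $t$, and $0$ otherwise. Let $J$ be the all-ones matrix, and define
$$\Gamma_t=\frac1MJ-C_t=I-KP_t.\tag{2}$$
Here $P_t$ is the orthogonal projection, of rank $M-1$, onto the vectors that are constant on each group and sum to zero. Thus $\Gamma_t\mathbf 1=\mathbf 1$, and every eigenvalue of $\Gamma_t$ is $1$ or $1-K$.

A *window* $W$ is a set of consecutive rounds. Put $C_W=\sum_{t\in W}C_t$ and $\Gamma_W=\sum_{t\in W}\Gamma_t$. The entry $(C_W)_{ij}$ counts the meetings of $i$ and $j$.

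We have $\Gamma_W\succ0$ exactly when $C_W$ is negative definite on $\mathbf 1^\perp$. By Schoenberg's theorem [15], this means that the meeting counts are the squared distances between $N$ affinely independent points.

### C. Rescaling

Split $w$ into blocks $w_0,w_1,\dots,w_B$, and give each block $b\ge1$ a vector $\omega_b\in\mathbb R^d$. The *rescaling* $s\cdot w$, for $s\in\mathbb R^d$, fixes $w_0$ and multiplies $w_b$ by $e^{\langle\omega_b,s\rangle}$.

For a cut with $d$ channels, the incoming weights of channel $c$ have $\omega_b=\mathbf e_c$, and its outgoing weights have $\omega_b=-\mathbf e_c$. To rescale all hidden units of a deep ReLU network, give a weight from unit $i$ to unit $j$ the vector $\mathbf e_j-\mathbf e_i$. Here $\mathbf e_i=0$ for input, bias, and output units.

Define
$$Q(x,y)=\sum_{b\ge1}\omega_b\langle x_b,y_b\rangle,\qquad Q(w)=Q(w,w).$$
We call $Q(w)\in\mathbb R^d$ the *imbalance*. Differentiating $L_n(s\cdot z)=L_n(z)$ at $s=0$ gives $Q(z,\nabla L_n(z))=0$.

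A gradient $g$ used by user $n$ at $z$ is *$\varepsilon$-accurate* if
$$\|g-\nabla L_n(z)\|\le\varepsilon\quad\text{and}\quad Q(z,g)=0.\tag{3}$$
Every mini-batch gradient of the network satisfies the second condition. We always take $\varepsilon\le1$.

## IV. Stability Analysis

### A. Assumptions

*Assumption 1 (Rescaling Symmetry):* For each $s\ne0$, some block has $\langle\omega_b,s\rangle<0$. On an open rescaling-invariant set $U$, each $L_n$ is invariant and has a locally Lipschitz gradient.

*Assumption 2 (Basin):* For some $\lambda$, the set $\Omega=\{w\in U:L(w)\le\lambda\}$ consists of all rescalings of a compact set $\Omega_0$. Moreover, $\nabla L\ne0$ at the points of $\Omega$ where $L=\lambda$.

*Assumption 3 (Active Blocks):* For all $w\in\Omega$ and $b\ge1$, we have $w_b\ne0$ and
$$G_b(w):=\sum_n\|\nabla_bL_n(w)\|^2>0.$$

A problem satisfying these assumptions is called *regular*. Convexity is not required.

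The sign condition in Assumption 1 holds in a feedforward network, because the vectors $\omega_b$ sum to zero along each input–output path. For ReLU units, smoothness holds where no training sample has a zero pre-activation. Assumptions 2 and 3 describe, for example, the surroundings of a local minimum that is isolated up to rescaling, has nonzero blocks, and at which the users disagree about each block.

*Definition 1:* A schedule is *stable* if, for every regular problem and every compact $X_0\subset\Omega$, there are $\eta_0,\varepsilon_0>0$ and a compact $X\subset U$ with the following property. Every run with $\eta\le\eta_0$ and $\varepsilon_0$-accurate gradients, started in $X_0$ at any round, keeps all its global and intermediate models in $X$.

Constants in $O(\cdot)$ may depend on the problem, the schedule, and the compact sets involved. They never depend on $\eta$, $\varepsilon$, or time.

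### B. Evolution of the Imbalance

*Lemma 1:* Under (3), every round satisfies
$$Q(w(t+1))-Q(w(t))=\frac{\eta^2}M\sum_{b\ge1}\omega_b\sum_{i,j}(\Gamma_t)_{ij}\langle g_{i,b}(t),g_{j,b}(t)\rangle.\tag{4}$$

*Proof:* Write $w=w(t)$, and write $i\prec j$ if $i$ precedes $j$ in the same group. User $j$ works at $w-\eta\sum_{i\prec j}g_i$. Hence (3) gives $Q(w,g_j)=\eta\sum_{i\prec j}Q(g_i,g_j)$. By (1), the change in $Q$ is
$$-\frac{2\eta}M\sum_jQ(w,g_j)+\frac{\eta^2}{M^2}\sum_{i,j}Q(g_i,g_j)=\frac{\eta^2}M\sum_{i,j}\Big(\frac1M-(C_t)_{ij}\Big)Q(g_i,g_j).\qquad\square$$

*Lemma 2:* Suppose a run with $1$-accurate gradients stays in a compact $X\subset U$. Suppose also that, in each round, the mean of the $N$ gradient errors has norm at most $\varepsilon$. For small $\eta$, any $R$ consecutive rounds satisfy
$$\frac1R\sum_t\|\nabla L(w(t))\|^2=O\Big(\frac1{\eta R}+\eta^2+\varepsilon^2\Big).\tag{5}$$

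*Proof:* The gradients are bounded and Lipschitz on a compact neighborhood of $X$. All models of round $t$ lie within $O(\eta)$ of $w(t)$. So $w(t+1)=w(t)-\eta K(\nabla L(w(t))+e_t)$ with $\|e_t\|\le\varepsilon+O(\eta)$. The descent inequality gives
$$L(w(t+1))\le L(w(t))-\tfrac{\eta K}2\|\nabla L(w(t))\|^2+\tfrac{\eta K}2\|e_t\|^2.$$
Summing over $t$ proves (5). □

In a deep network, the components of $Q$ are coupled, and the coefficients in (4) vary with time. The next lemma gives one Lyapunov function that works for all of them.

*Lemma 3:* For a regular problem, there is a smooth $V:\mathbb R^d\to\mathbb R$ with the following properties.

(i) The set $\{w\in\Omega:V(Q(w))\le\nu\}$ is compact for every $\nu$.

(ii) For $0<\alpha\le\beta$, there is $\nu_0$ such that
$$\Big\langle\nabla V(Q(w)),\sum_b\omega_bh_b\Big\rangle\le-1$$
whenever $w\in\Omega$, $V(Q(w))\ge\nu_0$, and $\alpha G_b(w)\le h_b\le\beta G_b(w)$ for all $b\ge1$.

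*Proof:* By Assumption 1 and compactness of the sphere, there is $c>0$ with
$$\min_b\langle\omega_b,s\rangle\le-c\|s\|,\qquad\max_b\langle\omega_b,s\rangle\ge c\|s\|.\tag{6}$$
Hence $F(s)=\frac12\sum_be^{2\langle\omega_b,s\rangle}$ has a positive definite Hessian and grows superlinearly. Its gradient is therefore a diffeomorphism of $\mathbb R^d$. The same holds if its terms are given any positive coefficients. Let $V$ be the convex conjugate of $F$. It is smooth, tends to infinity at infinity, and satisfies $\nabla V=(\nabla F)^{-1}$.

Write $w\in\Omega$ as $s\cdot\bar w$ with $\bar w\in\Omega_0$, and put $\sigma=\nabla V(Q(w))$. We claim that
$$\|\sigma-s\|\le C\tag{7}$$
with $C$ independent of $w$.

The numbers $l_b=\log\|\bar w_b\|$ are bounded on $\Omega_0$. For $\theta\in[0,1]$, let $s(\theta)$ be the unique solution of
$$\sum_b\omega_bk_b=Q(w),\qquad k_b=e^{2\langle\omega_b,s(\theta)\rangle+2\theta l_b}.$$
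Then $s(0)=\sigma$ and $s(1)=s$. Implicit differentiation gives
$$\sum_bk_b\,\omega_b\big(\langle\omega_b,s'(\theta)\rangle+l_b\big)=0.$$

These are the normal equations of a weighted least-squares problem, whose solution has a classical form [16]. For each set $S$ of $d$ blocks with independent $\omega_b$, let $s_S$ solve $\langle\omega_b,s_S\rangle=-l_b$ for $b\in S$. By Cramer's rule and the Cauchy–Binet formula, $s'(\theta)$ is a convex combination of the $s_S$. Its weights are proportional to $\det(\omega_S)^2\prod_{b\in S}k_b$. Thus $s'(\theta)$ is bounded independently of the $k_b$, which proves (7).

For (i), a bound on $V(Q(w))$ bounds $Q(w)$, hence $\sigma$, and hence $s$. The set in (i) is therefore closed in a compact subset of $\Omega$.

For (ii), invariance gives $G_b(w)=e^{-2\langle\omega_b,s\rangle}G_b(\bar w)$. Put $x_b=\langle\omega_b,\sigma\rangle$. By (7) and Assumption 3, there are $c_1,c_2>0$ with
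$$c_1e^{-2x_b}\le h_b\le c_2e^{-2x_b}.$$
The inner product in (ii) equals $\sum_bx_bh_b$. Each term is at most $c_2$. By (6), one term is at most $-c_1c\|\sigma\|$. Finally, $\|\sigma\|\to\infty$ as $V(Q(w))\to\infty$. □

*Lemma 4:* Fix a regular problem, a compact $X_0\subset\Omega$, and $0<\alpha\le\beta$. There are a compact $Y$ with $X_0\subset Y\subset\Omega$ and a number $\delta>0$ such that the following holds. If $w\in Y$, $\theta,\theta'\in(0,\delta]$, and
$$\|w'-w+\theta\nabla L(w)\|\le\theta\delta,\tag{8}$$
$$Q(w')-Q(w)=\theta'\sum_b\omega_bh_b,\qquad\alpha G_b(w)\le h_b\le\beta G_b(w),\tag{9}$$
then $w'\in Y$.

*Proof:* Take $Y=\{w\in\Omega:V(Q(w))\le\nu\}$, where $\nu\ge\nu_0+1$ is large enough that $X_0\subset Y$. For small $\delta$, the segment $[w,w']$ lies in a fixed compact neighborhood of $Y$ in $U$.

By (8),
$$L(w')\le L(w)-\theta\big(\|\nabla L(w)\|^2-O(\delta)\big).$$
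Assumption 2 and compactness give $\zeta>0$ such that $\|\nabla L\|\ge\zeta$ on $Y\cap\{L\ge\lambda-\zeta\}$. For small $\delta$, the loss decreases if $w$ is in this set, and otherwise rises by less than $\zeta$. Hence $w'\in\Omega$.

If $V(Q(w))\ge\nu-1$, then (9) and Lemma 3 give
$$V(Q(w'))\le V(Q(w))-\theta'+O(\theta'^2)\le\nu.$$
Otherwise, $V(Q(w'))\le\nu-1+O(\delta)\le\nu$. □

### C. A Two-Parameter Problem

The negative results use one user-side weight $u$ and one server-side weight $v$. The output is $p=uv$, and the imbalance is $Q=u^2-v^2$. Let
$$\psi(p)=\log(1+e^{p-p_0})-\frac p{4N},\qquad p_0=1+\log(4N-1).$$
This logistic loss is strictly convex, is minimized at $p=1$, and grows linearly in both directions. Its derivative increases from $-\frac1{4N}$ to $1-\frac1{4N}$.

For a unit vector $a\perp\mathbf 1$ and $0<\rho\le1$, define the problem $\mathcal P(a,\rho)$ by
$$L_n(u,v)=a_nuv+\rho\,\psi(uv),\qquad\text{so that }L=\rho\,\psi(uv).$$
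It is regular with $U=\{u,v>0\}$, any $\lambda\in(\rho\psi(1),\rho\psi(0))$, and $\Omega_0=\Omega\cap\{u=v\}$. Assumption 3 holds because the $a_n$ are not all equal.

*Lemma 5:* Suppose that in round $t$ each user $n$ uses the gradient $r_n\cdot(v,u)$, evaluated at its own current model, with $r_n$ bounded. Then, uniformly in $w(t)\in\mathbb R^2$,
$$Q(t+1)=Q(t)\Big(1-\frac{\eta^2}Mr^\top\Gamma_tr+O(\eta^4)\Big),\tag{10}$$
$$p(t+1)=p(t)-\eta\|w(t)\|^2\Big(\frac1M\sum_nr_n+O(\eta)\Big).\tag{11}$$
If user $i$ is first in its group, the model it passes on has output $p(t)-\eta\|w(t)\|^2(r_i+O(\eta))$.

*Proof:* The step of user $n$ multiplies $u\pm v$ by $1\mp\eta r_n$. The round therefore multiplies $u\pm v$ by $f(\mp\eta)$, where
$$f(x)=\frac1M\sum_{m}\prod_{n\in\text{group }m}(1+xr_n)=1+\frac{\mathbf 1^\top r}Mx+\frac{r^\top C_tr}{2M}x^2+\cdots.$$
The polynomial $f(x)f(-x)$ is even, and its $x^2$ coefficient is $-r^\top\Gamma_tr/M$. This gives (10). The other claims follow from $4p=(u+v)^2-(u-v)^2$ and $2\|w\|^2=(u+v)^2+(u-v)^2$. □

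### D. Stability Criterion

*Theorem 1:* A schedule is stable if and only if there is $T$ such that $\Gamma_W\succ0$ for every window $W$ of $T$ rounds. In that case, the runs in Definition 1 satisfy (5) for small $\eta$ when their gradients are $\varepsilon$-accurate. A periodic schedule is stable if and only if $\Gamma_W\succ0$ for one period $W$.

*Proof:* *Sufficiency.* Only finitely many matrices $\Gamma_W$ occur for windows of length $T$. So there is $\gamma>0$ with $\gamma I\preceq\Gamma_W/T\preceq I$ for all of them. Apply Lemma 4 with $\alpha=\gamma/2$ and $\beta=2$. Let $X\subset U$ be a compact neighborhood of $Y$.

Consider a window that starts at $w\in Y$ and ends at $w'$. By induction on the steps, all its models lie within $O(\eta)$ of $w$, and hence in $X$. Every gradient used by user $n$ is thus $\nabla L_n(w)+O(\eta+\varepsilon)$. For small $\eta$ and $\varepsilon$, (1) gives (8) with $\theta=\eta KT$.

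Lemma 1 gives the equation in (9) with $\theta'=\eta^2T/M$ and
$$h_b=\sum_{i,j}\frac{(\Gamma_W)_{ij}}T\langle\nabla_bL_i(w),\nabla_bL_j(w)\rangle+O(\eta+\varepsilon).$$
The sum lies between $\gamma G_b(w)$ and $G_b(w)$, and $G_b$ is bounded away from zero on $Y$. So (9) holds for small $\eta$ and $\varepsilon$, and $w'\in Y$. Induction over windows proves stability, and Lemma 2 gives (5).

*Necessity.* Suppose no $T$ works. Since $\Gamma_W\mathbf 1=|W|\mathbf 1$, for each $T$ there are a window $W_T$ of length $T$ and a unit vector $a_T\perp\mathbf 1$ with $a_T^\top\Gamma_{W_T}a_T\le0$. Pass to a subsequence on which $a_T\to a$. As $\|\Gamma_t\|\le K$,
$$a^\top\Gamma_{W_T}a\le o(T).\tag{12}$$

Assume that the schedule is stable. Apply Definition 1 to $\mathcal P(a,1)$ and $X_0=\{(2,\frac12)\}$, obtaining $X$, $\eta_0$, and $\varepsilon_0$. Fix $\theta\in(0,1]$ with $\theta K\max_{z\in X}\|z\|\le\varepsilon_0$, and put
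$$a(t)=a-\theta\,\Gamma_ta.$$
Then $a(t)\perp\mathbf 1$. By (2) and $K\ge2$, we have $\Gamma_t\preceq I$ and $\|\Gamma_ta\|\ge1$. Therefore
$$a(t)^\top\Gamma_ta(t)\le a^\top\Gamma_ta-(2\theta-\theta^2)\|\Gamma_ta\|^2\le a^\top\Gamma_ta-\theta.\tag{13}$$

Start at $(2,\frac12)$ in the first round of $W_T$. In round $t$, let user $n$ compute its gradient with $a_n(t)$ in place of $a_n$. These gradients are $\varepsilon_0$-accurate on $X$, so the run stays in $X$ by induction.

Their mean error in each round is $O(\eta)$, because $a(t)-a\perp\mathbf 1$ and the models within a round differ by $O(\eta)$. Also, $\|\nabla L\|=|\psi'(p)|\,\|w\|$, and $\|w\|$ is bounded away from zero on $X$. By Lemma 2, the mean of $|\psi'(p(t))|$ over $W_T$ is $O(\eta)+o(1)$. Here $o(1)$ refers to $T\to\infty$ at fixed $\eta$.

The coefficients in Lemma 5 satisfy $\|r(t)-a(t)\|=O(|\psi'(p(t))|+\eta)$. By (10), (12), and (13), $\log|Q|$ increases over $W_T$ by at least
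$$\frac{\eta^2T}M\big(\theta-O(\eta)-o(1)\big).$$
Fix a small $\eta$ and let $T\to\infty$. This contradicts the boundedness of $Q$ on $X$.

*Periodic schedules.* All windows of one period have the same matrix $\Gamma$, so $\Gamma\succ0$ implies the criterion. Conversely, if the criterion holds with $T$, then $T$ periods split into windows of $T$ rounds. This gives $T\Gamma\succ0$. □

The gradient errors are used to handle singular $\Gamma_W$. With a negative eigenvalue, the failure needs no errors and is much stronger.

*Theorem 2:* Let a schedule have period $T$, and suppose that the matrix $\Gamma$ of one period has a negative eigenvalue. Then there are a problem $\mathcal P(a,\rho)$ and constants $c,\eta_0>0$ with the following property. For every $0<\eta\le\eta_0$ and every initial model with $Q(0)\ne0$, GHSL with exact gradients satisfies
$$\|w(t)\|^2\ge|Q(0)|e^{c\eta^2t},\qquad\max\{L(w(t)),L(w(t+1))\}\ge c\eta|Q(0)|e^{c\eta^2t}$$
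for all sufficiently large multiples $t$ of $T$.

*Proof:* Let user $i$ be first in some group of round $0$. Choose a unit vector $a\perp\mathbf 1$ with $a^\top\Gamma a<0$. After a small perturbation and possibly a sign change, $a_i<0$. Write $a^\top\Gamma a=-3\gamma T$.

The coefficients in Lemma 5 are $r_n=a_n+\rho\psi'(p_n)$, where $p_n$ is the output of the model that user $n$ receives. Thus $|r_n-a_n|\le\rho$ everywhere. Choose $\rho\le|a_i|/4$ so small that $r^\top\Gamma_tr\le a^\top\Gamma_ta+\gamma$ always holds. By (10), for small $\eta$, $\log|Q|$ gains at least $\gamma T\eta^2/M$ in each period. Since $\|w\|^2\ge|Q|$, the first bound follows.

Now let $t$ be a large multiple of $T$, and put $H=\eta\|w(t)\|^2$, which tends to infinity. Suppose that $|p(t)|\le H|a_i|/4$. By Lemma 5, the successor $j$ of $i$ receives output
$$p_j\ge p(t)+H|a_i|/2\ge H|a_i|/4.$$
Hence $\psi'(p_j)\ge\frac12$. Every other user has $\psi'(p_n)>-\frac1{4N}$, so $\sum_nr_n\ge\rho/4$. By (11), $p(t)-p(t+1)\ge H\rho/(8M)$.

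In every case, $\max\{|p(t)|,|p(t+1)|\}$ is at least a constant multiple of $H$. The linear growth of $\psi$ gives the second bound. □

*Remark 1:* For $M=1$ we have $\Gamma_t=I$, so sequential SL is stable in any order. Fully parallel training is gradient descent on $L$, which does not involve $a$. For every $1<M<N$, however, a fixed grouping has the eigenvalue $1-K$, and Theorem 2 applies. This does not contradict the bound in [1], which assumes global smoothness and strong convexity.

*Remark 2:* The individual losses in Theorem 2 need not be bounded below. For a fixed initial model with $Q(0)\ne0$, losses that are bounded below can still be driven above any prescribed level $\Lambda$ at every small $\eta$.

Indeed, the proof gives $L>\Lambda$ within one round of a multiple of $T$ at which $H$ exceeds a constant $H_0(\Lambda)$. The quantity $H$ starts at $O(\eta)$ and changes by a factor $1+O(\eta)$ per period. Until $L>\Lambda$, all outputs therefore lie in an interval $[-p_1,p_1]$ that is independent of $\eta$. Adding $(|p|-p_1)_+^2$ to each loss leaves that part of the run unchanged.

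### E. Mini-Batches and Random Regrouping

Mini-batch errors need not be small, and a random schedule contains arbitrarily long bad windows. Both cases still admit a guarantee over exponentially long times.

*Theorem 3:* Consider a regular problem in which each $L_n$ is the mean of finitely many mini-batch losses that satisfy Assumption 1. Let the mini-batches be drawn uniformly and independently across users and rounds. Let the schedule be stable, or let it be i.i.d. across rounds, independent of the mini-batches, with $\mathbb E\Gamma_t\succ0$.

For each compact $X_0\subset\Omega$, there are $c>0$ and a compact $X\subset U$ such that, for all small $\eta$, a run from $X_0$ stays in $X$ for $e^{c/\eta}$ rounds with probability at least $1-e^{-c/\eta}$.

*Proof:* In both cases there is $\gamma>0$ with $\gamma I\preceq\mathbb E\Gamma_W/|W|\preceq I$ for all long windows. Let $S_b(w)$ be the sum over users of the total variance of the mini-batch gradient in block $b$. The ratio $S_b/G_b$ is continuous and invariant, so it is at most some $\beta_0$ on $\Omega$. Apply Lemma 4 with $\alpha=\gamma/2$ and $\beta=2+\beta_0$. Let $X\subset U$ be a compact neighborhood of $Y$.

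Use windows of $T=\lfloor\kappa/\eta\rfloor$ rounds, with $\kappa$ a small constant. Condition on a window starting at $w\in Y$. Its models stay within $O(\kappa)$ of $w$, and hence in $X$.

Put $\theta=\eta KT$ and $\theta'=\eta^2T/M$, and define $h_b$ through (4). Evaluating every sampled gradient at $w$ changes $(w-w')/\theta$ and $h_b$ by $O(\kappa)$. After this replacement, both are averages of $T$ independent bounded terms. Since $(\Gamma_t)_{nn}=1/M$, their means are $\nabla L(w)$ and
$$\sum_{i,j}\frac{(\mathbb E\Gamma_W)_{ij}}T\langle\nabla_bL_i(w),\nabla_bL_j(w)\rangle+\frac{S_b(w)}M.$$
The latter lies in $[\gamma G_b(w),(1+\beta_0)G_b(w)]$.

By Hoeffding's inequality, all these averages are within $\kappa$ of their means, except with probability at most $e^{-2c/\eta}$ for some $c>0$. For small $\kappa$, (8) and (9) then hold, and the window ends in $Y$. A union bound over the windows completes the proof. □

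## V. Regrouping Schedule Design

Theorem 1 turns the choice of a schedule into a combinatorial problem. An *affine plane of order $K$* is a system of $K$-element lines on $K^2$ points in which every two points lie on exactly one line. Its lines form $K+1$ parallel classes, each of which partitions the points.

*Theorem 4:* Let $M,K\ge2$, and let $W$ be a window of $T$ rounds.

(a) If $T<\max\{M,K\}$, then $\Gamma_W$ has a negative eigenvalue.

(b) If $\Gamma_W\succ0$, then every two users meet in $W$, and
$$T\ge\max\Big\{K+1,\ \frac{N-1}{K-1}\Big\}\ge\sqrt N+1.\tag{14}$$

(c) We have $\Gamma_W\succ0$ with $T=\sqrt N+1$ if and only if the rounds of $W$ are the parallel classes of an affine plane.

(d) The shortest stable period is $K+1$ when $M\le K$ are powers of the same prime. It is $(N-1)/(K-1)$ when some schedule makes every pair meet exactly once per period.

(e) For all $M$ and $K$, some stable schedule has period at most $24NM\ln N+1$.

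*Proof:* Take a unit vector $a$ in the range of one $P_t$ with $t\in W$. By (2), $a^\top\Gamma_Wa\le T-K$. So $\Gamma_W\succeq0$ requires $T\ge K$, and $\Gamma_W\succ0$ requires $T\ge K+1$.

If $\Gamma_W\succeq0$, write $\Gamma_W/2$ as the Gram matrix of vectors $x_1,\dots,x_N$. Then $\|x_i-x_j\|^2=(C_W)_{ij}$. Two distinct users thus fail to meet exactly when their vectors coincide. Users with a common vector lie in different groups, so there are at most $M$ of them. Each user therefore meets at least $N-M=M(K-1)$ others. It meets $K-1$ users per round, so $T\ge M$. This proves (a).

If $\Gamma_W\succ0$, the vectors are distinct. All pairs then meet, and $T(K-1)\ge N-1$. If $K>\sqrt N$, the first term of the maximum in (14) exceeds $\sqrt N+1$. If $K<\sqrt N$, the second term does. If $K=\sqrt N$, both equal $\sqrt N+1$. This proves (b).

Equality forces $K=\sqrt N$ and $T(K-1)=N-1$. Every pair then meets exactly once, so the groups form an affine plane. Conversely, whenever every pair meets exactly once, $C_W=J-I$ is negative definite on $\mathbf 1^\perp$. This proves (c) and the second part of (d).

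For the first part of (d), use Algorithm 1, which is a classical orthogonal-array construction [17]. Its $K+1$ labelings are additive maps from $\mathbb F_K\times A$ onto $A$. Any two of them are jointly onto $A\times A$, because $x\mapsto\pi((c-c')x)$ is onto for $c\ne c'$, as is $x\mapsto\pi(x)$, while $y$ is free. The labels of a uniformly random user in two different rounds are therefore independent. Hence $P_sP_t=0$ for $s\ne t$, and
$$\Gamma_W=(K+1)I-K\sum_tP_t\succeq I.$$

For (e), draw $T$ independent uniform groupings. By symmetry, $\mathbb EP_t=\mu(I-J/N)$ with $\mu=\frac{M-1}{N-1}$. Put $x=\frac1{2M}$. Then $\mu\ge\frac1{2K}$ and $K\mu\le1-x$. The matrix Chernoff bound for independent matrices between $0$ and $I$ [18] gives
$$\Pr\Big[\lambda_{\max}\Big(\sum_tP_t\Big)\ge(1+x)\mu T\Big]\le Ne^{-x^2\mu T/3}\le Ne^{-T/(24NM)}.$$
This is below $1$ for $T>24NM\ln N$. Outside this event, $K\lambda_{\max}(\sum_tP_t)<T$, so $\Gamma_W\succ0$. □

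**Algorithm 1: Shortest Stable Regrouping for Prime-Power Sizes.**

> **Input:** $M\le K$, both powers of one prime.
> 1. Choose an additive map $\pi$ from the field $\mathbb F_K$ onto a group $A$ of order $M$.
> 2. Identify the users with the pairs $(x,y)\in\mathbb F_K\times A$.
> 3. For each $c\in\mathbb F_K$, run one round with user $(x,y)$ in group $y+\pi(cx)$.
> 4. Run one round with user $(x,y)$ in group $\pi(x)$, and return to step 3.

*Remark 3:* Schedules in which every pair meets exactly once include round-robin tournaments and Kirkman triple systems. For fixed $K$, they exist for all sufficiently large $N\equiv K\pmod{K(K-1)}$ [19]. The proof of (e) also shows that uniform random regrouping satisfies the hypothesis of Theorem 3.

*Remark 4:* The largest experiment in [1] has $N=100$. There is no projective plane of order ten [20], and hence no affine plane of that order. So no equal grouping of 100 users with $1<M<100$ has a stable schedule of period 11. Table I gives further values.

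**TABLE I. Shortest Stable Periods**

| $N$ | $M$ | $K$ | Period | Reason |
|---|---|---|---|---|
| 15 | 5 | 3 | 7 | Kirkman triple system |
| 30 | 15 | 2 | 29 | Round robin |
| 32 | 4 | 8 | 9 | Algorithm 1 |
| 100 | 10 | 10 | at least 12 | No plane of order 10 |
| 121 | 11 | 11 | 12 | Affine plane |

## VI. Training Delay Analysis

Stability forces even the two slowest users to share a group from time to time. We now determine its cost. Let user $n$ take a fixed time $\tau_n\ge0$ for computation and transmission. Following [1], with the initial broadcast omitted, the delay of a round is the largest sum of $\tau_n$ over a group.

Let $D^\star$ be the smallest delay of a grouping into $M$ groups of size $K$. Let $D_{\rm st}$ be the infimum of the mean per-round delay over stable periodic schedules.

*Theorem 5:* For $M,K\ge2$,
$$D_{\rm st}\le\frac1M\sum_n\tau_n+\Big(1-\frac1M\Big)(\tau_{\max}-\tau_{\min})\le\Big(2-\frac1M\Big)D^\star.\tag{15}$$
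For some delays, $D_{\rm st}\ge(2-\frac1M-\frac1{\sqrt K})D^\star$ with $D^\star>0$. For each $M$, the factor $2-1/M$ is therefore the best one that holds for all $K$.

*Proof:* Sort the users by delay, and cut the list into $K$ tiers of $M$ users. Call a grouping *transversal* if each group has one user from each tier. Such layered assignments are standard in scheduling [21].

In a transversal grouping, two group delays differ by at most the sum of the ranges of the tiers. This sum is at most $\tau_{\max}-\tau_{\min}$. The round delay is thus at most the middle term of (15). The second inequality follows from $D^\star\ge\frac1M\sum_n\tau_n$ and $D^\star\ge\tau_{\max}$.

Let $W$ run through all transversal groupings once. Users in different tiers meet in a fraction $1/M$ of these rounds, and users in the same tier never meet. So $\Gamma_W/|W|$ is block diagonal, with one block per tier whose entries all equal $1/M$. In particular, $\Gamma_W\succeq0$.

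Form a period from $k$ copies of $W$ and one positive definite window from Theorem 4(e). This schedule is stable by Theorem 1. Letting $k\to\infty$ proves (15).

For the lower bound, let $S$ consist of one user with delay $1$ and $K-1$ users with delay $0$. Give every other user delay $1/K$. Making $S$ a group shows that $D^\star=1$.

Put $a=\mathbf 1_S-\frac1M\mathbf 1$, so that $a\perp\mathbf 1$ and $\|a\|^2\le K$. Let $n_t$ be the number of members of $S$ in the group of the delay-$1$ user in round $t$. By (2),
$$a^\top\Gamma_ta=\|a\|^2-\sum_m\Big(\sum_{n\in\text{group }m}a_n\Big)^2\le K-\Big(n_t-\frac KM\Big)^2.$$
For a stable schedule, the left side has positive mean over a period. By the Cauchy–Schwarz inequality, the mean of $n_t$ is at most $K/M+\sqrt K$. The group of the delay-$1$ user has delay $1+(K-n_t)/K$, whose mean is then at least $2-1/M-1/\sqrt K$. □

## VII. Conclusion

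We have classified the regrouping schedules that keep GHSL bounded on all regular problems, at small learning rates and under small gradient errors. The criterion is positive definiteness of a matrix of meeting counts. For $1<M<N$, it excludes every fixed grouping and forces a period of at least $\sqrt N+1$, a value attained only by affine planes. Its worst-case cost in per-round delay is a factor $2-1/M$.

The negative results are worst-case over the data, and we have not measured how often the drift matters in practice. The analysis does not cover unequal groups, several local steps per user, or basins that are not compact up to rescaling. Two questions also remain open: how singular positive semidefinite schedules behave under exact gradients, and what the shortest stable period is for general $M$ and $K$.
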